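# How Large Must Quantum Side Information Be? Quantization and Undecidability in Information Combining

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical side information about a bit can be quantized. At the price of an error $\varepsilon$ it reduces to $O(1/\varepsilon)$ symbols, whatever the bit is later combined with, so a proposed bound on information combining can be tested to any accuracy. We ask what remains of this for symmetric binary-input channels with finite-dimensional quantum output.

The answer has three parts. (1) There is a finite dimension $d(\varepsilon)$ such that every channel can be replaced by one of at most that dimension, changing $H(X_1+X_2|B_1B_2)$ by at most $\varepsilon$ for all partner channels at once. (2) In general the replacement cannot be obtained by processing the output. This settles the case of a classical bit left open by Wolff, Christandl, Durhuus, Hirche and Winter. (3) The function $d(\varepsilon)$ has no computable upper bound.

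Our main result concerns linear inequalities between the entropies of check-node and variable-node combinations of arbitrary such channels. No algorithm decides whether an inequality of this kind that holds with classical side information also holds with quantum side information, even when promised that it either holds or fails by at least one. The proof combines a product formula for the check node, the theorem $\mathrm{MIP}^*=\mathrm{RE}$, and a purely entropic certification of the binary symmetric channel and its dual.

## I. Introduction

Let $X_1,X_2$ be bits with side information $B_1,B_2$, the two pairs being independent. Bounds on information combining relate $H(X_1+X_2|B_1B_2)$ and $H(X_2|X_1+X_2,B_1B_2)$ to the entropies of the parts [1], [2]. Iterating these two operations gives the channels that occur in belief propagation [3] and polar coding [4].

Hirche and Reeb [5] began the study of such bounds for quantum $B_i$. They showed that the classical Mrs. Gerber's Lemma fails, proved a weaker substitute, and conjectured the optimal bounds. They supported their conjectures by sampling states of dimension at most six.

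For classical channels, a search over small alphabets can be made conclusive up to any prescribed error. The reason is that one can merge output symbols, as in the construction of polar codes by Tal and Vardy [6]. This suggests the question of the present work: *how many dimensions of quantum side information are needed to exhibit, up to an error $\varepsilon$, everything that a bit can do under information combining?*

We show that a finite number $d(\varepsilon)$ suffices (Theorem 6), although no physical analogue of merging symbols exists (Theorem 7). However, no computable function bounds $d(\varepsilon)$ (Corollary 10). Already for a single CNOT gate, it is undecidable whether one given channel is always at least as good a partner as another (Theorem 9).

Bounds on information combining normally contain no given channels, since every channel in them is arbitrary. Our main result, Theorem 13, proves undecidability in that setting. Its proof uses the two channels conjectured in [5] to attain the lower bound, the binary symmetric channel and the pure-state channel. We show that linear combinations of networks of these two imitate every real channel, and that each of the two can be recognized from entropies alone.

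### A. Dimension bounds and undecidability

Dimension bounds for quantum auxiliary systems were studied by Beigi and Gohari [8], and approximate bounds for classical ones by Hirche and Winter [9]. Ahmed and Smith [10] showed that the infimum defining squashed entanglement need not be attained in finite dimension.

The closest work is that of Wolff et al. [11]. They prove that a large system $B$ cannot always be compressed while nearly preserving $I(A:B)$, when $A$ is a qubit or a classical system with at least three values. They leave open the case of a classical bit, which is the case relevant to information combining. Theorem 7 settles it, using their expander argument together with a way of storing many matrices in two states.

Uncomputability of the quantum capacity of general channels is the subject of [12]. Conditional information inequalities over unbounded classical alphabets are undecidable [13], and particular classical inequalities are known to fail under quantum conditioning [14], [15]. In our setting all variables are bits, all sources are independent, and the corresponding classical problem is decidable.

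The undecidability itself comes from $\mathrm{MIP}^*=\mathrm{RE}$ [7]. The idea that spectra of sums $a_1\otimes x_1+a_2\otimes x_2$ determine all mixed moments of $x_1,x_2$ is due to Collins and Dykema [16]. Our Lemma 8 is an effective, dimension-independent counterpart for entropy.

## II. Preliminaries

All Hilbert spaces are finite-dimensional and logarithms are natural. A *source* $W$ is a state $|0\rangle\langle0|\otimes\omega_0+|1\rangle\langle1|\otimes\omega_1$ on $XB$. We put $H(W)=H(X|B)$ and $I(W)=\log2-H(W)$. Restricting $B$ to the support of $\rho$, we write
$$\rho=\omega_0+\omega_1,\qquad \Delta=\omega_0-\omega_1=\rho^{1/2}T\rho^{1/2}.$$
Thus a source is a pair $(\rho,T)$ of a state and a Hermitian contraction. It is *classical* if $\omega_0,\omega_1$ commute, and *real* if they are real matrices.

A *channel* is a source for which some unitary exchanges $\omega_0$ and $\omega_1$. In other words, it is a symmetric binary-input classical-quantum channel with uniform input. We write $S_\theta$ for the binary symmetric channel with crossover probability $(1-\theta)/2$, and $P_\theta$ for the channel with two pure outputs of overlap $\theta$. The channel $S_1$ is *perfect* and $S_0$ is *useless*.

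The check node, which describes $X_1+X_2$ given $B_1B_2$, is
$$W_1\boxplus W_2=(\rho_1\otimes\rho_2,\;T_1\otimes T_2).$$
The variable node $W_1\circledast W_2$ of two channels sends the same bit through both. We recall from [5] that
$$I(W_1\boxplus W_2)\le I(W_1),\qquad H(W_1\boxplus W_2)+H(W_1\circledast W_2)=H(W_1)+H(W_2).\tag{1}$$
The quantity $I(W\boxplus V)$ is affine under heralded mixtures (weighted direct sums) and is unchanged by flipping a bit. At a check node, a source $(\rho,T)$ therefore behaves like the channel $(\frac12\rho\oplus\frac12\rho,\,T\oplus-T)$.

We compare sources by
$$\operatorname{dist}(W,W')=\sup_V|H(W\boxplus V)-H(W'\boxplus V)|\le\log2,$$
where $V$ runs over all sources, or equivalently all channels. By the Alicki–Fannes–Winter inequality [18], sources at small trace distance $\delta$ satisfy $\operatorname{dist}=O(\delta\log(1/\delta))$ with an absolute constant.

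**Definition.** $d(\varepsilon)$ is the least $d$ such that every channel is within distance $\varepsilon$ of a channel of output dimension at most $d$.

A *network* is an expression built from channel variables by $\boxplus$ and $\circledast$, where repeated variables stand for independent copies. An *entropy expression* is a function
$$F(W_1,\dots,W_m)=a_0+\sum_i a_i\,H(\mathcal N_i(W_1,\dots,W_m))$$
with finitely many networks $\mathcal N_i$ and rational $a_i$. A linear bound on information combining is a statement $F\ge0$.

**Lemma 1 (Stability of networks).** *We have $|H(W)-H(W')|\le\operatorname{dist}(W,W')$. If every argument of a network with $g$ gates moves by at most $\varepsilon$, the resulting channel moves by at most $(g+1)4^g\varepsilon$.*

*Proof.* A perfect $V$ gives the first claim. Define $\operatorname{dist}'$ with $\circledast$ in place of $\boxplus$. A useless $V$ gives $|H(W)-H(W')|\le\operatorname{dist}'(W,W')$, so by (1)
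$$\operatorname{dist}\le2\operatorname{dist}'\le4\operatorname{dist}.\tag{2}$$
By associativity, $\boxplus\,V$ does not increase $\operatorname{dist}$ and $\circledast\,V$ does not increase $\operatorname{dist}'$. Each gate therefore costs at most a factor 4. Now replace the $g+1$ leaves one at a time. ∎

We also use the channel duality of Renes [17], as stated in [5]. Each channel has a dual with $I(W^\perp)=H(W)$ and
$$(W\circledast V)^\perp\simeq W^\perp\boxplus V^\perp,\qquad (W\boxplus V)^\perp\simeq W^\perp\circledast V^\perp,\qquad P_\theta^\perp\simeq S_\theta,$$
where $\simeq$ means that each channel can be degraded to the other. Hence an entropy expression in $W^\perp$ is also an entropy expression in $W$. Since $H(W\circledast V)=I(W^\perp\boxplus V^\perp)$, (2) gives
$$\operatorname{dist}(W,P_\theta)\le2\operatorname{dist}(W^\perp,S_\theta).\tag{3}$$

## III. Quantization in classical information theory

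A classical channel is a heralded mixture of channels $S_\theta$ with a random $\theta\in[0,1]$. For two such channels one has the well-known series [3]
$$I(W_1\boxplus W_2)=\sum_{k}\frac{\mathbb E[\theta_1^k]\,\mathbb E[\theta_2^k]}{k(k-1)}.\tag{4}$$
Here and below, $k$ runs over the positive even integers.

**Proposition 2 (Classical case).** *Every classical channel can be degraded to one with at most $2+2/\varepsilon$ outputs that lies within distance $\varepsilon$ of it. The infimum of an entropy expression over classical channels is computable to any accuracy.*

*Proof.* By (4), $\operatorname{dist}(S_\theta,S_{\theta'})=|I(S_\theta)-I(S_{\theta'})|$. Add noise to each component until its capacity is rounded down to a multiple of $\varepsilon$, and merge equal components. By Lemma 1 and continuity, the infimum is then approximated by a finite search over the mixing weights. ∎

Both (4) and the merging step condition on the value of the side information. We will see that (4) has a quantum analogue, while merging does not.

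## IV. A product formula for quantum side information

Put $r(u)=u/(1+u)$, and for a source $W=(\rho,T)$ define
$$M_s=r(\rho/s)^{1/2}\,T\,r(\rho/s)^{1/2},\qquad c_k(W)=\int_0^\infty\operatorname{tr}M_s^k\,ds .$$
The functional $\int\operatorname{tr}(\cdot)\,ds$ is a finite-dimensional form of the trace underlying Haagerup's $L^p$ spaces [21]. We need none of that theory.

**Lemma 3 (Series for the capacity).** *For every source,*
$$I(W)=\sum_k\frac{c_k(W)}k,\qquad 0\le c_{k+2}(W)\le c_k(W)\le\frac1{k-1}.$$
*In particular $c_2\le2I$, and the terms with $k>k_0$ sum to at most $1/k_0$. For channels, also $I\le c_2$.*

*Proof.* With $\phi(x)=x\log x$ we have $2I(W)=\operatorname{tr}[\phi(\rho+\Delta)+\phi(\rho-\Delta)-2\phi(\rho)]$. As $R\to\infty$, the integral $\int_0^R\log(x+s)\,ds$ equals $-\phi(x)$, plus an affine function of $x$, plus $o(1)$. The affine terms cancel, and $M_s=(\rho+s)^{-1/2}\Delta(\rho+s)^{-1/2}$. Therefore
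$$2I(W)=-\int_0^\infty\log\frac{\det(\rho+\Delta+s)\det(\rho-\Delta+s)}{\det(\rho+s)^2}\,ds=-\int_0^\infty\operatorname{tr}\log(1-M_s^2)\,ds .$$
Expanding the logarithm gives the series, and $\|M_s\|\le1$ gives the monotonicity. By Hölder's inequality, $c_k\le\int_0^\infty\operatorname{tr}r(\rho/s)^k\,ds=1/(k-1)$.

For a channel, $I(W)$ is the average of the relative entropies $D(\rho\pm\Delta\|\rho)$. Operator concavity gives
$$\log(\rho\pm\Delta)-\log\rho\le\pm\int_0^\infty(\rho+s)^{-1}\Delta(\rho+s)^{-1}ds .$$
Taking the trace against $\rho\pm\Delta$ yields $D(\rho\pm\Delta\|\rho)\le c_2$, an inequality also found in [19]. The singular case follows by continuity. ∎

On the hyperplane $\mathbb H_k=\{t\in\mathbb R^k:\sum_jt_j=0\}$, with measure $dt=dt_1\cdots dt_{k-1}$, define
$$m_k^W(t)=\operatorname{tr}\big[\rho^{1/k+it_1}T\cdots\rho^{1/k+it_k}T\big],\qquad w_k(t)=2\pi\prod_{j=1}^k\frac1{2\sin\pi(1/k+it_j)} .$$
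Put $Q_k(W)=m_k^W(0)$. The weight $w_k$ decays exponentially. For a classical channel, $m_k$ is the constant $\mathbb E[\theta^k]$.

For $k=2$ we identify $(t,-t)$ with $t$. Then $w_2(t)=\pi/(2\cosh^2\pi t)$ is a probability density, and in an eigenbasis of $\rho$,
$$m_2(t)=\sum_{i,j}|T_{ij}|^2\sqrt{\lambda_i\lambda_j}\,\cos\big(t\log(\lambda_i/\lambda_j)\big).\tag{5}$$

**Theorem 4 (Product formula).** *For all sources, $c_k(W)=\int w_km_k^W\,dt$ and $m_k^{W\boxplus V}=m_k^Wm_k^V$. Hence*
$$I(W\boxplus V)=\sum_k\frac1k\int_{\mathbb H_k}w_k(t)\,m_k^W(t)\,m_k^V(t)\,dt.\tag{6}$$
*Moreover $|m_k^W|\le Q_k(W)\le1$, and $m_k^W$ is Lipschitz with a constant depending only on $k$. For $k=2$ the constant can be taken to be 2.*

*Proof.* Euler's integral $\int_0^\infty u^{-z}(1+u)^{-1}du=\pi/\sin\pi z$ and Fourier inversion give
$$\chi(x):=e^{-x/k}r(e^x)=\int_{\mathbb R}\frac{e^{itx}}{2\sin\pi(1/k+it)}\,dt .$$
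This is a Schwartz function. Substituting $s=e^y$, we get for positive $\lambda_j$
$$\int_0^\infty\prod_jr(\lambda_j/s)\,ds=\prod_j\lambda_j^{1/k}\int_{\mathbb R}\prod_j\chi(\log\lambda_j-y)\,dy=\int_{\mathbb H_k}w_k(t)\prod_j\lambda_j^{1/k+it_j}\,dt .$$
Expanding $c_k$ in an eigenbasis of $\rho$ proves the first claim. Multiplicativity is immediate from the tensor product.

With $\tilde T=\rho^{1/2k}T\rho^{1/2k}$ we have $m_k(t)=\operatorname{tr}\prod_j(\rho^{it_j}\tilde T)$. Hence $|m_k|\le\|\tilde T\|_k^k=Q_k\le1$. Finally, $m_k$ is entire on the complexification of $\mathbb H_k$. When all $|\operatorname{Im}t_j|\le1/k$, Hölder's inequality with exponents $(1/k-\operatorname{Im}t_j)^{-1}$ bounds it by 1. Cauchy's estimate gives the Lipschitz bound. ∎

For Section VII we record how the second moment function controls the others.

**Lemma 5 (Comparison of moments).** *Suppose $Q_2>0$, and put $\tau_j=t_1+\dots+t_j$. Then*
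$$Q_2^{k/2}\le Q_k\le Q_2,\qquad Q_k\ge Q_2\Big(\frac{Q_4}{Q_2}\Big)^{k/2-1},\qquad |m_k(t)-Q_k|\le2\sum_{j=1}^k\big(Q_2-m_2(\tau_j)\big)^{1/k}.$$

*Proof.* The norms $\|Y\|_{p,\rho}=\|\rho^{1/2p}Y\rho^{1/2p}\|_p$ increase with $p$ by Hölder's inequality. They are log-convex in $1/p$ by complex interpolation [20]. Since $Q_k=\|T\|_{k,\rho}^k$ and $\|T\|\le1$, the first two claims follow.

Write $Y_\tau=\rho^{i\tau}Y\rho^{-i\tau}$. Then $m_k(t)=\operatorname{tr}\prod_j\tilde T_{\tau_j}$, so telescoping gives $|m_k(t)-Q_k|\le\sum_j\|T_{\tau_j}-T\|_{k,\rho}$. Now interpolate between $\|T_\tau-T\|\le2$ and $\|T_\tau-T\|_{2,\rho}^2=2(Q_2-m_2(\tau))$. ∎

## V. Quantization of quantum side information

### A. Replacing the channel

**Theorem 6 (A universal dimension exists).** *For every $\varepsilon>0$ there is a finite list of channels such that every channel is within distance $\varepsilon$ of one of them. In particular, $d(\varepsilon)<\infty$.*

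*Proof.* By (6) and Lemma 3, for every $k_0$,
$$\operatorname{dist}(W,W')\le\frac1{k_0}+\sum_{k\le k_0}\frac1k\int|w_k|\,|m_k^W-m_k^{W'}|\,dt .$$
For each $k$, the functions $m_k^W$ are uniformly bounded and equicontinuous, and $|w_k|\,dt$ is a finite measure. By the Arzelà–Ascoli theorem they form a totally bounded subset of $L^1(|w_k|\,dt)$. Taking $k_0\ge2/\varepsilon$ proves the claim. ∎

The content of the theorem is its uniformity. One replacement works for all partners $V$ of all dimensions, and by (2) it works at variable nodes as well.

### B. Processing the output

The following *star channel* is used here and in Section VI. Given matrices $0\le\Pi_1,\dots,\Pi_n\le\mathbb 1$ on $\mathbb C^N$ and $0<\kappa\le n^{-1/2}$, define on $\mathbb C^{n+1}\otimes\mathbb C^N$
$$\rho=\sum_{j=0}^n\lambda_j|j\rangle\langle j|\otimes\frac{\mathbb 1}N,\qquad T=\kappa\sum_{j=1}^n\big(|0\rangle\langle j|+|j\rangle\langle0|\big)\otimes\Pi_j,\tag{7}$$
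where $\lambda_j=4^{-j}\lambda_0$ and $\sum_j\lambda_j=1$. Then $\lambda_0\ge3/4$ and $\|T\|\le\kappa\sqrt n\le1$. Changing the sign of $|0\rangle$ fixes $\rho$ and negates $T$, so this is a channel. We call $|j\rangle\otimes\mathbb C^N$ *level $j$*.

**Theorem 7 (Side information about one bit is incompressible).** *There is $c>0$ such that for all large $N$, some channel $W$ of output dimension $D=6N$ has the following property. Let $W'$ be a source of output dimension $d\le D$, and suppose that one of $W,W'$ is obtained from the other by a quantum operation on the output. Then*
$$|I(W)-I(W')|\ge c\,(1-d/D)^2 .$$

*Proof.* Throughout, $C$ denotes constants independent of $N$ and $d$. By Hastings' theorem on random unitaries [23], for large $N$ there are unitaries $U_1,U_2$ on $\mathbb C^N$ with
$$\min_z\|K-z\mathbb 1\|_2\le C\sum_i\|[K,U_i]\|_2\quad\text{for all }K.$$
Take (7) with $n=5$, $\kappa=1/3$ and $\Pi_1=\mathbb 1$. Let $\Pi_2,\dots,\Pi_5$ be the matrices $\sqrt{(2+A)/3}$, where $A$ runs over the Hermitian real and imaginary parts of $U_1,U_2$. All $\Pi_j$ are at least $1/\sqrt3$. Put $J_j=|0\rangle\langle j|\otimes\Pi_j$, and for a $D\times D$ matrix $K$ put
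$$e(K)^2=\sum_j\big(\|[K,J_j]\|_2^2+\|[K,J_j^\dagger]\|_2^2\big).$$

We first show that $\min_z\|K-z\mathbb 1\|_2\le Ce(K)$. The $(0,0)$ block of $[K,J_jJ_j^\dagger]$ is $[K_{00},\Pi_j^2]$. Hence $\|K_{00}-z\mathbb 1\|_2\le Ce(K)$ for some $z$. The $(0,l)$ block of $[J_j,K]$ is $\Pi_jK_{jl}-\delta_{jl}K_{00}\Pi_j$, and the $(0,0)$ block of $[K,J_j^\dagger]$ is $K_{0j}\Pi_j$. These control all remaining blocks of $K-z\mathbb 1$.

If $K$ has rank at most $d$, then $|\operatorname{tr}K|^2\le d\|K\|_2^2$. Therefore
$$(1-d/D)\|K\|_2^2\le\min_z\|K-z\mathbb 1\|_2^2\le Ce(K)^2.\tag{8}$$

Let $\varepsilon=|I(W)-I(W')|$. By the Fawzi–Renner theorem [22], in the form of [11, Lemma 3], an operation that loses $\varepsilon$ of mutual information can be undone on the joint state up to trace norm $2\sqrt\varepsilon$. Composing the operation with its recovery map, in the appropriate order, gives a quantum operation $\Phi$ on the output of $W$ that factors through dimension $d$. It has Kraus operators $K_l$ of rank at most $d$, and
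$$\|\Phi(\rho)-\rho\|_1\le2\sqrt\varepsilon,\qquad\|\Phi(\Delta)-\Delta\|_1\le2\sqrt\varepsilon .$$

For $0<\alpha<1$, the equation $\alpha\rho Y+(1-\alpha)Y\rho=\Delta$ is solved by
$$Y=Y_\alpha=\kappa\sum_j\sqrt{\lambda_0\lambda_j}\Big(\frac{J_j}{\alpha\lambda_0+(1-\alpha)\lambda_j}+\frac{J_j^\dagger}{\alpha\lambda_j+(1-\alpha)\lambda_0}\Big).$$
Expanding the squares and using this equation in the cross terms gives
$$\begin{aligned}&\sum_l\Big(\alpha\|[Y^\dagger,K_l]\rho^{1/2}\|_2^2+(1-\alpha)\|[Y,K_l]\rho^{1/2}\|_2^2\Big)\\&\qquad=\operatorname{tr}\big[(\Phi(\rho)-\rho)(\alpha YY^\dagger+(1-\alpha)Y^\dagger Y)\big]-2\operatorname{Re}\operatorname{tr}\big[(\Phi(\Delta)-\Delta)Y\big].\end{aligned}$$
Since $\|Y\|\le C$ and $\rho\ge\lambda_5/N$, for each fixed $\alpha$ we obtain $\sum_l\|[Y_\alpha,K_l]\|_2^2\le CN\sqrt\varepsilon$.

The ten coefficient functions of $\alpha$ in $Y_\alpha$ have distinct poles, so they are linearly independent. Every $J_j$ and $J_j^\dagger$ is therefore a linear combination of ten fixed $Y_\alpha$, with coefficients independent of $N$. It follows that $\sum_le(K_l)^2\le CN\sqrt\varepsilon$. Summing (8) over $l$ and using $\sum_l\|K_l\|_2^2=D$ gives $1-d/D\le C\sqrt\varepsilon$. ∎

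**Remark.** The use of an expander and of the rank of the Kraus operators follows [11]. The new step is the separation of the $J_j$ by varying $\alpha$. It is a quantitative instance of Petz's principle that an operation sufficient for two states also respects their modular structure [24]. The operators $Y_\alpha$ are familiar from monotone metrics [25].

## VI. Undecidability for a single check node

A *window* is a continuous, piecewise polynomial function with rational data and compact support in $(0,\infty)$. For functions $f_j$ with $f_j/r$ bounded, put
$$\langle f_1,\dots,f_k\rangle_W=\operatorname{Re}\int_0^\infty\operatorname{tr}\big[f_1(\rho/s)T\cdots f_k(\rho/s)T\big]\,ds .$$

**Lemma 8 (Reading off words in $\rho$ and $T$).** *Given windows $f_1,\dots,f_k$ with $k\ge4$ even, and a rational $\varepsilon>0$, one can compute rationals $a_i$ and channels $V_i$ with rational entries such that, for all sources $W$,*
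$$\Big|\langle f_1,\dots,f_k\rangle_W-\sum_ia_iI(W\boxplus V_i)\Big|\le\varepsilon I(W).$$

*Proof.* If $f_j=g_jr$, the integrand is $\operatorname{tr}\prod_j(g_j(\rho/s)M_s)$. By Hölder's inequality and Lemma 3,
$$|\langle f_1,\dots,f_k\rangle_W|\le2I(W)\prod_j\|f_j/r\|_\infty .\tag{9}$$

Let $r_\mu(u)=r(\mu u)$. In the variable $y=r(u)\in[0,1]$ we have $r_\mu/r=\mu/(1-(1-\mu)y)$. As $\mu$ runs over the squares of positive rationals, these functions span a dense subspace of $C[0,1]$. Indeed, expanding at $\mu=1$ shows that a measure annihilating all of them has vanishing moments. A rational approximation of each $f_j/r$ can be found by search. By (9) and multilinearity, we may therefore assume $f_j=r_{\mu_j}$.

Let $C_+$ be the adjacency matrix of the $k$-cycle, and let $C_-$ be the same matrix with the sign of one marked edge reversed. With $\bar\mu=\sum_j\mu_j$ and a rational $0<z\le1$, put
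$$V_\pm=\big(\operatorname{diag}(\mu_1,\dots,\mu_k)/\bar\mu,\ \tfrac z2C_\pm\big).$$
These sources have rational entries. They are channels because the cycle is bipartite. Expanding the trace and rescaling $s$ gives
$$c_l(W\boxplus V_\pm)=\frac1{\bar\mu}\Big(\frac z2\Big)^l\sum_{(i_1,\dots,i_l)}(\pm1)^{\nu}\,\langle r_{\mu_{i_1}},\dots,r_{\mu_{i_l}}\rangle_W .$$
The sum runs over closed walks of length $l$, and $\nu$ counts the uses of the marked edge.

A closed walk with odd $\nu$ has odd winding number, so it has length at least $k$. Exactly $2k$ such walks have length $k$. Each contributes $\langle f_1,\dots,f_k\rangle_W$, by cyclicity and because reversing the word conjugates the trace. For $l>k$, scaling from $z=1$ and using Lemma 3 and (1) gives $0\le c_l(W\boxplus V_\pm)\le2z^lI(W)$. Hence for $z\le1/2$,
$$\Big|I(W\boxplus V_+)-I(W\boxplus V_-)-\frac4{\bar\mu}\Big(\frac z2\Big)^k\langle f_1,\dots,f_k\rangle_W\Big|\le z^{k+2}I(W).$$
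Divide by $(4/\bar\mu)(z/2)^k$ and take $z$ small. ∎

We use the theorem of Ji, Natarajan, Vidick, Wright and Yuen [7] in the following form. From a Turing machine $\mathsf M$ one can compute finitely many rational weights $v^{xy}_{ab}\ge0$ with two properties.

* If $\mathsf M$ does not halt, then for every Hermitian matrix $Z$ and all $A^x_a\ge0$ with $\sum_aA^x_a\le\mathbb 1$,
$$\sum v^{xy}_{ab}\operatorname{tr}[ZA^x_aZA^y_b]\le\tfrac12\operatorname{tr}Z^2.\tag{10}$$
* If $\mathsf M$ halts, there are projective measurements $\{\Pi^x_a\}_a$ on some $\mathbb C^N$ with
$$\sum v^{xy}_{ab}\operatorname{tr}[\Pi^x_a\Pi^y_b]=N.\tag{11}$$

Here $v^{xy}_{ab}$ is the probability of the questions $x,y$ in their game, multiplied by the indicator that the answers $a,b$ win. Inequality (10) is the bound $1/2$ on the entangled value, applied to the state with coefficient matrix $Z$. Equation (11) holds because their perfect finite-dimensional strategy is synchronous, and synchronous correlations are mixtures of normalized matrix traces [26].

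**Theorem 9 (Comparing two partners is undecidable).** *From a Turing machine $\mathsf M$ one can compute channels $V,V'$ with rational entries and a rational $\eta>0$ such that:*

1. *$H(W\boxplus V)\le H(W\boxplus V')$ for all classical $W$.*
2. *If $\mathsf M$ does not halt, the same inequality holds for all sources $W$.*
3. *If $\mathsf M$ halts, then $H(W\boxplus V)\ge H(W\boxplus V')+\eta$ for some channel $W$.*

*Proof.* We first extract a strategy for the game from every source. Number the pairs $(x,a)$ by $j=1,\dots,n-1$. Let $f$ be the trapezoid that equals 1 on $[2,3]$ and vanishes outside $(1,4)$, and put $f_j(u)=f(4^ju)$. Let $g$ be the symmetric tent of height 1 on $[2,3]$. Let $p$ be the integer polynomial with $p(\sin^2\alpha)=\sin^2(2n\alpha)$, which maps $[0,1]$ into itself.

For a source $(\rho,T)$ and $s>0$, put $h=\rho/s$ and
$$Z=g(h)Tf_n(h)Tg(h),\qquad E_j=p\big(f_0(h)Tf_j(h)Tf_0(h)\big).$$
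Then $0\le E_j\le\mathbb 1$. Define
$$L_{x,a}=(\mathbb 1-E_{x,a-1})\cdots(\mathbb 1-E_{x,1}),\qquad A^x_a=L_{x,a}^\dagger E_{x,a}L_{x,a}.$$
Since $A^x_a\le L_{x,a}^\dagger L_{x,a}-L_{x,a+1}^\dagger L_{x,a+1}$, we have $\sum_aA^x_a\le\mathbb 1$. Put
$$G(W)=\int_0^\infty\Big(\sum v^{xy}_{ab}\operatorname{tr}[ZA^x_aZA^y_b]-\tfrac12\operatorname{tr}Z^2\Big)ds .$$
If $W$ is classical, then $T$ commutes with $h$. As $gf_n=0$, this gives $Z=0$ and $G(W)=0$. If $\mathsf M$ does not halt, then $G\le0$ by (10).

Suppose that $\mathsf M$ halts. Take the star channel (7) with the projections from (11), with $\Pi_n=\mathbb 1$, and with $\kappa=\sin(\pi/4n)\ge1/2n$. Note that $p(0)=0$ and $p(\kappa^2)=1$. With $u=\lambda_0/(Ns)$, the operator $h$ equals $4^{-l}u$ on level $l$.

We have $g(h)\ne0$ only if $4^{-l}u\in(2,3)$ for some level $l$. In that case $f_j(h)$ is the projection onto level $l+j$, or zero if that level does not exist. For $l\ge1$ this gives $f_n(h)=0$, so $Z=0$. For $l=0$ it gives
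$$Z=\kappa^2g(u)^2\,|0\rangle\langle0|\otimes\mathbb 1,\qquad A^x_a=E_{x,a}=|0\rangle\langle0|\otimes\Pi^x_a .$$
By (11),
$$G(W)=\frac{\kappa^4\lambda_0}2\int_2^3\frac{g(u)^4}{u^2}\,du\ge\frac1{1920\,n^4}=:\gamma .$$

It remains to express $G$ by entropies. Multiplying out shows that $G$ is a rational combination of words covered by Lemma 8, because every term contains $Z$ twice. Approximate $G$ within $\frac\gamma4I(W)$, and then subtract $\frac\gamma4I(W)=\frac\gamma4I(W\boxplus S_1)$. This yields $\tilde G(W)=\sum_ia_iI(W\boxplus V_i)$ with $G-\gamma/2\le\tilde G\le G$.

Let $\Lambda=1+\sum_i|a_i|$. Let $V'$ be the heralded mixture of the $V_i$ with $a_i>0$, with weights $|a_i|/\Lambda$ and the remaining weight on a useless channel. Define $V$ in the same way from the $a_i<0$. Then $H(W\boxplus V)-H(W\boxplus V')=\tilde G(W)/\Lambda$, and we take $\eta=\gamma/2\Lambda$. ∎

**Corollary 10.** *No computable function $b$ satisfies $d(1/n)\le b(n)$ for all $n$.*

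*Proof.* Suppose that $b$ exists. Given $\mathsf M$, choose $n\ge8/\eta$. By a finite search, compute within $\eta/8$ the maximum of $H(W\boxplus V)-H(W\boxplus V')$ over sources of dimension at most $b(n)$. This maximum is at least $3\eta/4$ if $\mathsf M$ halts, and at most 0 otherwise. That would decide the halting problem. ∎

## VII. Undecidability of bounds between arbitrary channels

We now remove the given channels $V,V'$ from Theorem 9. First we rebuild them from binary symmetric and pure-state channels. Then we force unknown channels to behave like these two.

### A. Networks of binary symmetric and pure-state channels

Call a channel *standard* if it is perfect, or if it is a network whose leaves are channels $S_\theta$ and $P_\theta$ with rational $\theta\in(0,1)$. Call a function of $W$ *reachable* if, for every rational $\varepsilon>0$, one can compute a rational combination $\sum_ia_iI(W\boxplus U_i)$ with standard $U_i$ that is within $\varepsilon$ of it for all sources $W$.

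**Lemma 11.** *For every real source $V$ with rational entries, $W\mapsto I(W\boxplus V)$ is reachable, by an algorithm that takes $V$ as input.*

*Proof. Step 1: qubits.* Let $\psi_0,\psi_1$ be the output states of $P_\theta$. Call a source *elementary* if
$$\omega_0=a\psi_0,\qquad\omega_1=b\psi_0+c\psi_1,$$
with rational $\theta\in(0,1)$ and positive rationals $a+b+c=1$. We prove the claim for such a $V$.

Write $S^{(a)}$ for the binary symmetric channel with noise distribution $p_a(1)=\delta a$, $p_a(0)=1-\delta a$, where $\delta$ is a small rational. Consider the standard channel
$$U=\big((P_\theta\circledast S^{(c)})\boxplus S^{(b)}\big)\circledast S^{(a)}.$$
The output of $S^{(b)}$ only heralds a flip of the input bit. After undoing this flip, $U$ is a direct sum over $y,y'\in\{0,1\}$ of the blocks
$$\omega_x^{y,y'}=\tfrac12\sum_{x'}p_c(x'+y)\,p_b(x'+x)\,p_a(x+y')\,\psi_{x'} .$$
Up to $O(\delta^2)$, the block $(0,0)$ is $(\frac{1-\delta}2\psi_0,\,0)$ and the block $(0,1)$ is $\frac\delta2(a\psi_0,\,b\psi_0+c\psi_1)$. The other two blocks arise by flipping all bits. Continuity therefore gives, uniformly in $W$,
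$$I(W\boxplus U)=(1-\delta)I(W)+\delta I(W\boxplus V)+O(\delta^2\log(1/\delta)).$$
Solve for $I(W\boxplus V)$ and take $\delta$ small.

*Step 2: products and single orders.* If the claim holds for $V_1$ and $V_2$, it holds for $V_1\boxplus V_2$: approximate $V_1$ first, and then $V_2$ in each resulting term. It therefore holds on the set $\mathcal Q$ of finite $\boxplus$-products of elementary sources, including the empty product $S_1$.

For $U\in\mathcal Q$ and rational $\theta\in(0,1)$, the function
$$I(W\boxplus U\boxplus S_\theta)=\sum_k\theta^kc_k(W\boxplus U)/k$$
is reachable. It is a power series in $\theta^2$ with coefficients in $[0,1]$. Divided differences near zero approximate each coefficient uniformly in $W$, with an explicit error. So each $c_k(W\boxplus U)$ is reachable.

*Step 3: density.* Fix $k$. Let $\mathcal A$ be the closed complex span of $\{m_k^U:U\in\mathcal Q\}$ in $L^1(|w_k|\,dt)$. We show that $m_k^V\in\mathcal A$ for every real $V$.

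Let $(\rho,T)$ be any qubit source with $T\ne0$. After multiplying $T$ by a real scalar, which only rescales $m_k$, we may assume that $T$ is a contraction with eigenvalue $-1$. Then $\omega_0=a\psi_0$ has rank at most one. Subtracting from $\omega_1$ the largest possible multiple of $\psi_0$ leaves rank at most one. So the source is, up to a unitary, a limit of elementary ones. By dominated convergence, $\mathcal A$ contains all products of moment functions of qubit sources.

Take $\rho\propto\operatorname{diag}(e^\nu,1)$. The matrix $\tilde T$ can be any small real symmetric matrix, and
$$m_k(t)=\sum_{\beta\in\{0,1\}^k}\exp\Big(i\nu\sum_{j:\beta_j=0}t_j\Big)\prod_j\tilde T_{\beta_j\beta_{j+1}},$$
with cyclic indices. For $1\le l<k$, the coefficient of $\tilde T_{00}^{\,l-1}\tilde T_{01}^{\,2}\tilde T_{11}^{\,k-l-1}$ is
$$e_{l,\nu}(t)=\sum_{j=1}^ke^{i\nu(t_j+\dots+t_{j+l-1})}.$$
The coefficients of a polynomial are linear combinations of its values. Hence $\mathcal A$ contains the unital algebra $\mathcal B$ generated by the $e_{l,\nu}$, and also its uniform closure. This algebra is closed under complex conjugation.

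Call $t$ *generic* if the $t_j$ are distinct and the sums $t_i+t_j$ with $i<j$ are distinct. Almost every $t\in\mathbb H_k$ is generic. The values of the $e_{l,\nu}$ determine the multisets $\{t_j\}$ and $\{t_j+t_{j+1}\}$. For generic $t$, these determine the entries and which of them are cyclic neighbours. So $\mathcal B$ separates generic points up to cyclic shifts and reversal.

The function $m_k^V$ is invariant under cyclic shifts. For real $V$ it is also invariant under reversal, by transposition. The Stone–Weierstrass theorem thus approximates $m_k^V$ by elements of $\mathcal B$, uniformly on any compact invariant set of generic points. We may choose this set so that its complement has arbitrarily small measure. Composing with the radial retraction onto the unit disc keeps the approximant in the uniform closure of $\mathcal B$ and bounds it by 1 on the complement. Hence $m_k^V\in\mathcal A$.

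*Step 4: conclusion.* The integral $\int|w_k|\,|m_k^V-\sum_ia_im_k^{U_i}|\,dt$ is computable. A search therefore finds $a_i\in\mathbb Q+i\mathbb Q$ and $U_i\in\mathcal Q$ that make it smaller than $\varepsilon$. By Theorem 4, $c_k(W\boxplus V)$ is then within $\varepsilon$ of $\sum_i(\operatorname{Re}a_i)\,c_k(W\boxplus U_i)$ for all $W$. So $c_k(W\boxplus V)$ is reachable by Step 2. The tail bound in Lemma 3 completes the proof. ∎

### B. Certifying the two channels by entropies

**Lemma 12 (Entropic certification).** *Let $\theta\in(0,1)$ and $\varepsilon>0$ be rational, and let $S$ be $S_\theta$ or $P_\theta$. One can compute an entropy expression $\Psi$ in one variable such that*
$$\Psi(V)\ge\operatorname{dist}(V,S)\ \text{ for all channels }V,\qquad\Psi(S)\le\varepsilon .$$

*Proof.* It suffices to treat $S=S_\theta$. By (3), the expression $2\Psi(V^\perp)$ then works for $P_\theta$, with $2\varepsilon$ in place of $\varepsilon$.

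The idea is to reward a channel for keeping information under $n$-fold addition, subject to a limit on $Q_2$. Only nearly classical channels earn this reward. Put $q=\theta^2$, fix a rational $0<\zeta\le1/100$, and let $\iota$ be a rational within $\zeta$ of $I(S)$. We take
$$\Psi_0(V)=\tfrac12-q^{-n}I(V^{\boxplus n})+\tfrac14\big(I(V)-\iota\big)+R_1(V)+R_2(V).$$
The nonnegative penalties $R_1,R_2$ and the integer $n$ are chosen in the order $R_1$, $n$, $R_2$. Note that $\iota/4\le0.18$.

*Choice of $R_1$.* Let $E$ be the erasure channel with erasure probability $1-q$, so that $m_k^E=q$ for all $k$. A direct calculation gives
$$q_S:=Q_2(S\circledast S)=\frac{2q}{1+q}\;<\;q_E:=Q_2(E\circledast E)=2q-q^2 .$$
Put $R_1(V)=5q_E^{-n_1}I\big((V\circledast V)^{\boxplus n_1}\big)$, where $5(q_S/q_E)^{n_1}\le\zeta$. Since $I\le c_2\le Q_2$, we have $R_1(S)\le\zeta$. On the other hand, $R_1(E)=5\log2$.

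By Lemma 1 we can compute $r_0>0$ such that $R_1(V)\ge3$ whenever $\operatorname{dist}(V,E)\le r_0$. Choose $\beta\in(0,1)$ with
$$\sum_k\frac{1-(1-\beta)^{k/2-1}}{k(k-1)}\le\frac{r_0}2.\tag{12}$$

*Choice of $n$.* Consider the channels $V$ satisfying
$$\text{(a)}\quad Q_2\le q(1+\zeta/n),\qquad\qquad\text{(b)}\quad I(V^{\boxplus n})\ge q^n/4 .$$
Below, $o(1)$ refers to $n\to\infty$. Every such term is uniform over these $V$ and has an explicit rate.

By (5), $\varphi=m_2/Q_2$ is a real characteristic function. Condition (b) and $I\le c_2$ give $Q_2^n\int w_2|\varphi|^n\,dt\ge q^n/4$. Together with (a), this shows $Q_2=q+o(1)$ and $\int w_2|\varphi|^n\,dt\ge1/5$.

The density $w_2$ is at most $\pi/2$ and has mass less than $0.004$ outside $[-1,1]$. So the set $\Omega=\{t\in[-1,1]:|\varphi(t)|^n\ge1/10\}$ has Lebesgue measure at least $1/20$. On $\Omega$ we have $1-\varphi^2\le5/n$.

Write $\varphi(t)^2=\mathbb E\cos t\xi$ for a real random variable $\xi$. For fixed $\xi\neq0$, the $t\in[-1,1]$ for which $t\xi$ is within $\min(1,|\xi|)/200$ of $2\pi\mathbb Z$ have measure at most $1/40$. Hence $\int_\Omega(1-\cos t\xi)\,dt\ge c\min(1,\xi^2)$ with an absolute $c>0$. It follows that $\mathbb E\min(1,\xi^2)=O(1/n)$, and therefore $1-\varphi(t)^2=O((1+t^2)/n)$ for all $t$.

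Since $\varphi$ is continuous and $\varphi(0)=1$, it is positive on the interval where this bound is below 1. So also $1-\varphi(t)=O((1+t^2)/n)$. Lemma 5 now gives $\int|w_k|\,|m_k-Q_k|\,dt=o(1)$ for each $k$. By (6) and the tail bound in Lemma 3, uniformly in $W$,
$$I(W\boxplus V)=\sum_kQ_k(V)\frac{c_k(W)}k+o(1).\tag{13}$$

Lemma 5 also gives $Q_k\ge\theta^k-o(1)$ for each $k$. Recall that $c_k(W)\le1/(k-1)$, with equality for a perfect $W$. Thus (13) implies
$$\operatorname{dist}(V,S)\le\sum_k\frac{Q_k-\theta^k}{k(k-1)}+o(1)=I(V)-I(S)+o(1).\tag{14}$$

There are two cases, and we fix $n$ large enough for both.

* Suppose $Q_4\ge(1-\beta)Q_2$. By Lemma 5, $(1-\beta)^{k/2-1}Q_2\le Q_k\le Q_2$. Then (12) and (13) give $\operatorname{dist}(V,E)\le r_0$. Hence $\Psi_0(V)\ge\frac12-e^\zeta-0.18+3>1$.

* Suppose $Q_4<(1-\beta)Q_2$. For $k\ge4$ we have $c_k(V^{\boxplus n})\le\|w_4\|_1Q_4^n=O((1-\beta)^nq^n)$. Use this for $k\le q^{-2n}$, and the tail bound for larger $k$. The terms with $k\ge4$ then contribute $o(q^n)$ to $I(V^{\boxplus n})$, so $q^{-n}I(V^{\boxplus n})\le e^\zeta/2+o(1)$. With (14), this gives $\Psi_0(V)\ge\frac14\operatorname{dist}(V,S)-2\zeta$.

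*Choice of $R_2$.* Suppose that (a) fails, and put $q'=q(1+\zeta/2n)$. As $m_2$ is 2-Lipschitz, $m_2\ge q'$ on an explicit interval around zero. So for every even $n_2$,
$$I(V^{\boxplus n_2})\ge\tfrac12c_2(V^{\boxplus n_2})\ge\alpha\,q'^{\,n_2},$$
with a computable rational $\alpha>0$ independent of $n_2$ and $V$. Put
$$R_2(V)=\frac{q^{-n}+1}{\alpha\,q'^{\,n_2}}\,I(V^{\boxplus n_2}).$$
Then $\Psi_0(V)\ge1$ whenever (a) fails. Since $I(S^{\boxplus n_2})\le q^{n_2}$ and $q<q'$, we can choose $n_2$ with $R_2(S)\le\zeta$.

*Conclusion.* If (b) fails, then $\Psi_0(V)\ge\frac14-0.18=0.07$. Since $\operatorname{dist}\le\log2<0.7$, all cases give
$$\Psi_0(V)\ge\tfrac1{10}\operatorname{dist}(V,S)-2\zeta .$$
Finally, $I(S^{\boxplus n})\ge q^n/2$, so $\Psi_0(S)\le3\zeta$. Take $\Psi=10(\Psi_0+2\zeta)$ with $\zeta\le\varepsilon/50$. ∎

### C. The main result

**Theorem 13 (Linear bounds on information combining are undecidable).** *From a Turing machine $\mathsf M$ one can compute an entropy expression $F$ such that:*

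1. *$F\ge0$ for all classical channels.*
2. *If $\mathsf M$ does not halt, then $F\ge0$ for all channels.*
3. *If $\mathsf M$ halts, then $F\le-1$ for some channels.*

*Consequently, no algorithm distinguishes the classically valid linear bounds that hold with quantum side information from those that fail by at least 1.*

*Proof.* Take $V,V',\eta$ from Theorem 9, and put $\Gamma(W)=I(W\boxplus V)-I(W\boxplus V')$. By Lemma 11 we can compute an entropy expression $F_0(W,W_1,\dots,W_m)$ and channels $W_1^\circ,\dots,W_m^\circ$, each of the form $S_\theta$ or $P_\theta$, such that
$$|F_0(W,W_1^\circ,\dots,W_m^\circ)-\Gamma(W)|\le\eta/8\quad\text{for all }W.$$
By Lemma 1 there is a computable integer $L\ge1$ such that replacing the $W_j^\circ$ by arbitrary channels $W_j$ changes $F_0$ by at most $L\sum_j\operatorname{dist}(W_j,W_j^\circ)$.

Let $\Psi_j$ be the expression from Lemma 12 for $W_j^\circ$, with $\Psi_j(W_j^\circ)\le\eta/(8mL)$. Put
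$$F_1=F_0+L\sum_j\Psi_j(W_j)+\eta/8 .$$
Then $F_1\ge\Gamma(W)$ for all arguments, while $F_1(W,W_1^\circ,\dots,W_m^\circ)\le\Gamma(W)+3\eta/8$.

By Theorem 9, $\Gamma(W)\ge0$ if $W$ is classical or if $\mathsf M$ does not halt. If $\mathsf M$ halts, then $\Gamma(W)\le-\eta$ for some channel $W$. Hence $F=2F_1/\eta$ has all three properties. ∎

**Remark.** The gap in Theorem 13 is what separates the quantum problem from the classical one. By Proposition 2, the cases $\inf F\ge0$ and $\inf F\le-1$ can be distinguished over classical channels. A quantum violation can always be found by search. It follows that no sound, effectively axiomatized proof system proves all the linear bounds that hold with quantum side information.

## VIII. Conclusion and open questions

We have asked how large quantum side information about a bit must be for the purposes of information combining. For each accuracy a finite dimension suffices. That dimension admits no computable bound, and it cannot in general be reached by processing the side information. Moreover, it is undecidable which classical linear bounds survive quantum side information, even with a gap.

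These results do not determine whether any particular bound holds, including the two conjectured in [5]. The expressions we construct are very large, and small ones may well have qubit optimizers.

Two questions remain. First, does Theorem 13 hold for a single unknown channel and its polar synthetic channels? Our proof uses several independent variables. Second, is the generalized Mrs. Gerber function $h\mapsto\inf\{H(W\boxplus V):H(W)=h\}$ computable from $V$? Our reduction needs nontrivial partners with coefficients of both signs, so it does not apply to that function.

## References

[1] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications I," *IEEE Trans. Inf. Theory* 19, 1973.

[2] I. Land, S. Huettinger, P. A. Hoeher, and J. B. Huber, "Bounds on information combining," *IEEE Trans. Inf. Theory* 51, 2005.

[3] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

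[4] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory* 55, 2009.

[5] C. Hirche and D. Reeb, "Bounds on information combining with quantum side information," arXiv:1706.09752.

[6] I. Tal and A. Vardy, "How to construct polar codes," *IEEE Trans. Inf. Theory* 59, 2013.

[7] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[8] S. Beigi and A. Gohari, "On dimension bounds for auxiliary quantum systems," *IEEE Trans. Inf. Theory* 60, 2014.

[9] C. Hirche and A. Winter, "An alphabet-size bound for the information bottleneck function," *Proc. IEEE ISIT*, 2020.

[10] R. G. Ahmed and G. Smith, "No cardinality bound for squashed entanglement," arXiv:2609.14031.

[11] L. H. Wolff, M. Christandl, B. Durhuus, C. Hirche, and A. Winter, "Incompressible quantum information," arXiv:2611.28361.

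[12] "The uncomputability of quantum capacity," arXiv:2612.19998.

[13] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory* 69, 2023.

[14] H. Sun, "Which classical entropy inequalities hold for quantum states? A five-party counterexample and the pure Gaussian cone," arXiv:2612.03820.

[15] M. Fanizza, "Quantum entropies violate classical entropy inequalities without entanglement," arXiv:2612.06097.

[16] B. Collins and K. Dykema, "A linearization of Connes' embedding problem," arXiv:0706.3918.

[17] J. M. Renes, "Duality of channels and codes," arXiv:1701.05583.

[18] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.* 347, 2016.

[19] L. Gao and C. Rouzé, "Complete entropic inequalities for quantum Markov chains," *Arch. Ration. Mech. Anal.* 245, 2022.

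[20] S. Beigi, "Sandwiched Rényi divergence satisfies data processing inequality," *J. Math. Phys.* 54, 2013.

[21] U. Haagerup, "$L^p$-spaces associated with an arbitrary von Neumann algebra," *Colloques Internationaux du CNRS* 274, 1979.

[22] O. Fawzi and R. Renner, "Quantum conditional mutual information and approximate Markov chains," *Commun. Math. Phys.* 340, 2015.

[23] M. B. Hastings, "Random unitaries give quantum expanders," *Phys. Rev. A* 76, 032315, 2007.

[24] D. Petz, "Sufficiency of channels over von Neumann algebras," *Quart. J. Math.* 39, 1988.

[25] A. Lesniewski and M. B. Ruskai, "Monotone Riemannian metrics and relative entropy on noncommutative probability spaces," *J. Math. Phys.* 40, 1999.

[26] V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, and A. Winter, "Estimating quantum chromatic numbers," *J. Funct. Anal.* 270, 2016.
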